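# A Scaling Proof of the Loss Complexity Bound for α-Loss Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rissanen's lower bound for the worst case mean α-loss of estimators and predictors is derived from one linear change of variables and Jensen's inequality. The change of variables shows that the normalizing integral of the maximized likelihood is an exact power of the scale parameter. The bound therefore holds without a remainder term, for every sample size exceeding the number of parameters and every $\alpha\ge1$. The asymptotic formula for the normalizing coefficient, on which the original proof rests, is not needed. A short proof of that formula is given separately.**

***Index Terms*—α-loss functions, equivariance, loss complexity, normalized maximum likelihood, prediction bound.**

## I. Introduction

In [9], Rissanen, following Yamanishi's work on extended stochastic complexity [12], introduced the *loss complexity* of a data sequence. His main theorem, [9, Theorem 3], concerns linear regression with $n$ observations, $k$ parameters, and the loss $|y-\hat y|^\alpha$, $1\le\alpha\le2$. It bounds the worst case mean loss of predictors, and the penalized worst case mean loss of estimators, from below by

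$$L_0\left[1+\frac{\alpha}{n-k}\ln C_{\bar\lambda}\right]+o\big((\ln n)/\sqrt n\big).\tag{1}$$

Here $L_0$ is the minimized loss on the observed data, $C_\lambda$ is the normalizing coefficient of the normalized maximum-likelihood (NML) density [10], [7], and $\bar\lambda$ is the optimal value of a scale parameter.

Nearly all the work in [9] goes into locating $\bar\lambda$. The loss is smoothed by a polynomial of degree five, Cramér's conditions and those of [7] are checked, and the smoothing is removed to obtain an expansion of $\ln C_\lambda$. A perturbation argument then places $\bar\lambda$ within $o(1/\sqrt n)$ of $(n-k)/(\alpha L_0)$. We know of no other proof.

We show that $\bar\lambda$ *equals* $(n-k)/(\alpha L_0)$, and that this can be seen without evaluating $C_\lambda$. The minimized loss is constant in the $k$ directions spanned by the regressors, and it is homogeneous of degree α in the other $n-k$. The whole proof consists of Lemma 1 and the few lines after Theorem 1. The appendixes play no part in it. They supply the numerical value of $C_\lambda$ and treat irregular ways of breaking ties when $\alpha=1$.

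The ingredients have precedents. Our use of Jensen's inequality is Rissanen's Kullback–Leibler argument in [9]. Integrating first over data with a given estimate is how the Gaussian NML integrals are calculated in [1] and [8], by means of sufficient statistics. That method was justified for general continuous models with the coarea formula in [11], and treated for nonsmooth estimators in [4]; in our case Fubini's theorem suffices. Liang and Barron [5] used invariance to obtain exact min-max results for the logarithmic loss, and Hutter and Tran [3] used the scaling of the volume of data with small loss for model selection. What we add is the application of invariance and scaling to $\bar\lambda$, which removes the asymptotic analysis from the theorem.

## II. Distributions Induced by α-Loss Functions

Let $X$ be an $n\times k$ matrix of rank $k<n$ with rows $\boldsymbol x_t'$, and let $\Omega\subset R^k$ be compact with nonempty interior $\Omega^\circ$. We write $|A|$ for the volume of a set and $\|\cdot\|$ for the Euclidean norm. For $\alpha\ge1$ and $y\in R^n$ put

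$$L(y;\theta)=\sum_{t=1}^n|y_t-\theta'\boldsymbol x_t|^\alpha,\qquad Z_\lambda=\int_{-\infty}^\infty e^{-\lambda|u|^\alpha}du=Z_1\lambda^{-1/\alpha}.$$

Let $\hat\theta(y)$ minimize $L(y;\theta)$ over Ω, let $\hat L(y)$ be the minimum, and let $D=\{y:\hat\theta(y)\in\Omega^\circ\}$. For $\lambda>0$ define

$$B_\lambda=\int_De^{-\lambda\hat L(y)}dy,\qquad C_\lambda=B_\lambda/Z_\lambda^n.$$

The NML density $\hat p_\lambda$ equals $e^{-\lambda\hat L}/B_\lambda$ on $D$ and zero elsewhere.

Denote by $\ell(y)$ the minimum of $L(y;\theta)$ over all of $R^k$, and by $\theta^*(y)$ the minimizer. By convexity, a minimizer over Ω that lies in $\Omega^\circ$ is a global one, so $\hat L=\ell$ on $D$. For $\alpha>1$ minimizers are unique, and hence

$$D=\{y:\theta^*(y)\in\Omega^\circ\},\qquad\theta^*(y+Xb)=\theta^*(y)+b\quad(b\in R^k).\tag{2}$$

For $\alpha=1$ there can be ties, for which [9] specifies no rule. We break them so that (2) holds. For instance, let $\theta^*$ be the minimizer with the least $\|y-X\theta\|$. Take $\hat\theta=\theta^*$ if $\theta^*\in\Omega^\circ$, and otherwise take $\hat\theta$ on the boundary of Ω, which is possible because the global minimizers form a convex set. Rules that violate (2) are treated in Appendix B.

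*Lemma 1:* There is a constant $0<K<\infty$, depending only on $X$ and α, such that for all Borel sets $A\subset R^k$ and all $\lambda>0$

$$\int_{\theta^*(y)\in A}e^{-\lambda\ell(y)}dy=K|A|\,\lambda^{-(n-k)/\alpha}.\tag{3}$$

*Proof:* Complete $X$ to a square matrix $[X\;Q]$ with determinant 1, and substitute $y=Xb+Qw$. Then $\ell(y)=N(w)^\alpha$, where $N(w)$ is the distance in the α-norm from $Qw$ to the column space of $X$. This $N$ is a norm on $R^{n-k}$. By (2), the condition $\theta^*(y)\in A$ says that $b$ lies in $A-\theta^*(Qw)$, a set of volume $|A|$. Integrating over $b$ first, we find that the left-hand side of (3) is

$$|A|\int e^{-\lambda N(w)^\alpha}dw=|A|\,\lambda^{-(n-k)/\alpha}\int e^{-N(v)^\alpha}dv,$$

where $v=\lambda^{1/\alpha}w$. The last integral is positive and finite because $N$ is a norm. □

In particular,

$$B_\lambda=B_1\lambda^{-(n-k)/\alpha},\qquad E_{\hat p_\lambda}\hat L(Y)=-\frac{d}{d\lambda}\ln B_\lambda=\frac{n-k}{\alpha\lambda}.\tag{4}$$

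Differentiation under the integral sign is allowed because $B_\lambda$ is a Laplace transform that is finite for all $\lambda>0$.

## III. Loss Complexity

Let $L_0$ be the value of $\hat L$ on the observed data. As in [9], let $\bar\lambda$ minimize

$$F(\lambda)=\lambda L_0+\ln B_\lambda,\tag{5}$$

and let the data generating densities range over

$$\hat G=\{g:E_g\hat L(Y)\le L_0\}.$$

No independence is required of them.

An *estimator* $f$ assigns fitted values $\hat y_t(y)$ to the data by any measurable rule. Its loss and its normalizing coefficient, which may be infinite, are

$$L_f(y)=\sum_{t=1}^n|y_t-\hat y_t(y)|^\alpha,\qquad C_{f,\lambda}=Z_\lambda^{-n}\int_{D_f}e^{-\lambda L_f(y)}dy.$$

The range of integration $D_f$ is any measurable set that covers the data $D$ on which the comparison is made; see the remark below. In [9], $\hat y_t=f(\boldsymbol x_t;\bar\eta(y))$ for an estimate $\bar\eta$ in a parameter set Ψ, and $D_f=\{y:\bar\eta(y)\in\Psi^\circ\}$. A *predictor* is a rule in which $\hat y_t$ depends only on $y_1,\dots,y_{t-1}$ and $X$.

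The following is [9, Theorem 3] with remainder zero.

*Theorem 1:* Let $\alpha\ge1$ and $L_0>0$. Then $\bar\lambda=(n-k)/(\alpha L_0)$, and every estimator satisfies

$$\sup_{g\in\hat G}E_gL_f(Y)+\bar\lambda^{-1}\ln C_{f,\bar\lambda}\ \ge\ L_0\left[1+\frac{\alpha}{n-k}\ln C_{\bar\lambda}\right].\tag{6}$$

Equality holds for the maximum-likelihood estimator $\hat y_t=\boldsymbol x_t'\hat\theta(y)$, $D_f=D$. Every predictor satisfies

$$\sup_{g\in\hat G}E_gL_f(Y)\ \ge\ L_0\left[1+\frac{\alpha}{n-k}\ln C_{\bar\lambda}\right].\tag{7}$$

*Proof:* By (4), $F(\lambda)=\lambda L_0-\frac{n-k}{\alpha}\ln\lambda+\ln B_1$, whose unique minimizer is $\bar\lambda=(n-k)/(\alpha L_0)$. Take $g=\hat p_{\bar\lambda}$. By (4) again, $E_g\hat L=L_0$, so $g\in\hat G$.

We may assume that $E_gL_f$ is finite, since $C_{f,\bar\lambda}>0$. By Jensen's inequality

$$\frac{C_{f,\bar\lambda}}{C_{\bar\lambda}}\ \ge\ \frac1{B_{\bar\lambda}}\int_De^{-\bar\lambda L_f}dy\ =\ E_ge^{-\bar\lambda(L_f-\hat L)}\ \ge\ e^{-\bar\lambda(E_gL_f-L_0)}.$$

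Taking logarithms gives

$$E_gL_f+\bar\lambda^{-1}\ln C_{f,\bar\lambda}\ \ge\ L_0+\bar\lambda^{-1}\ln C_{\bar\lambda},\tag{8}$$

and (6) follows. For the maximum-likelihood estimator, $C_{f,\bar\lambda}=C_{\bar\lambda}$ and $L_f=\hat L$. The supremum is then $L_0$, attained at $g$, which gives the equality.

For a predictor take $D_f=R^n$ and integrate $e^{-\lambda L_f}$ over $y_n,y_{n-1},\dots,y_1$ in that order. Each integration contributes a factor $Z_\lambda$. Hence $C_{f,\lambda}=1$, and (6) becomes (7). □

*Remark:* The condition $D_f\supseteq D$, up to a null set, is tacit in [9]. Equations (25), (26), and (29) there take the density induced by $f$ to be proportional to $e^{-\lambda L_f}$ throughout the support of $\hat p_\lambda$. The condition is automatic if the normalization is over all data with $\bar\eta\in\Psi$, as in [9, eq. (28)].

Without the condition the statement would be false. Let Ψ be a small ball in $\Omega^\circ$, and fit the linear model over Ψ. By Lemma 1, $C_{f,\lambda}=C_\lambda|\Psi|/|\Omega^\circ|$. By the triangle inequality, $L_f^{1/\alpha}\le\hat L^{1/\alpha}+c$ with $c$ independent of Ψ. The left-hand side of (6) therefore tends to $-\infty$ as the ball shrinks.

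## IV. The Normalizing Coefficient

To use the right-hand side of (6) as a model selection criterion one wants the value of $C_\lambda$. Lemma 1 shortens this calculation too, and no smoothing of the loss is required. The following is proved in Appendix A.

*Theorem 2:* Fix $k$ and $\alpha\ge1$, and let $n^{-1}\sum_{t=1}^n\boldsymbol x_t\boldsymbol x_t'\to\Sigma>0$. With $J=\alpha^2\Gamma(2-1/\alpha)/\Gamma(1/\alpha)$,

$$\ln C_\lambda=\frac k2\ln\frac{nJ\lambda^{2/\alpha}}{2\pi}+\ln\big(|\Omega^\circ|\sqrt{\det\Sigma}\big)+o(1),\tag{9}$$

where the remainder depends on neither λ nor Ω.

Because the remainder is free of λ, the data dependent value $\bar\lambda$ may be substituted in (9).

*Remark:* Formula (9) agrees with the Fisher information found in [9, Appendix A], but it corrects the printed formula [9, eq. (45)]. For $\alpha=1$, the quantity $n\lambda/\pi$ there should be $n\lambda^2/(2\pi)$. For $\alpha>1$, the volume and determinant belong outside the term multiplied by $k/2$. Also, $|\Omega^\circ|$ may be written as $|\Omega|$ only if the boundary of Ω has volume zero.

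*Example:* Let $\alpha=k=1$, $\boldsymbol x_t=1$, and $n=2m+1$, so that $\theta^*$ is the median. There are $n\binom{2m}{m}$ ways to choose the index of the median and the $m$ indices below it. Given the median, each other coordinate integrates to $1/\lambda$. Since $Z_\lambda=2/\lambda$,

$$C_\lambda=|\Omega^\circ|\,\lambda\,n\binom{2m}{m}2^{-n}\sim|\Omega^\circ|\sqrt{\frac{n\lambda^2}{2\pi}},$$

in agreement with (9).

## Appendix A: Evaluation of $C_\lambda$

Put $M=(X'X)^{1/2}$ and $z_t=M^{-1}\boldsymbol x_t$, so that $\sum_tz_tz_t'=I$. The hypothesis of Theorem 2 gives $\boldsymbol x_n\boldsymbol x_n'/n\to0$, and hence $\max_{t\le n}\|z_t\|\to0$. Let $Y_1,Y_2,\dots$ be independent with density $p(y)=e^{-|y|^\alpha}/Z_1$. The convex function

$$W_n(u)=\sum_{t=1}^n\big(|Y_t-u'z_t|^\alpha-|Y_t|^\alpha\big)$$

is minimized at $\hat u_n=M\theta^*(Y_1,\dots,Y_n)$. With $\kappa_n=K/(Z_1^n\det M)$, Lemma 1 gives

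$$E\big[e^{-W_n(\hat u_n)}1_{\{\hat u_n\in A\}}\big]=\kappa_n|A|,\qquad C_\lambda=\kappa_n\lambda^{k/\alpha}|\Omega^\circ|\det M.\tag{10}$$

Since $\det M\sim n^{k/2}\sqrt{\det\Sigma}$, it suffices to prove that $\kappa_n\to(J/2\pi)^{k/2}$. As in [7], we compare the NML mass of a small cell with the probability that the estimate falls in it. By (10), one cell is enough.

We first find the limit law of $\hat u_n$ by the standard convexity method of Pollard [6] and Hjort and Pollard [2]. We use the following fact, [2, Section 1, Basic Corollary]. If $W_n$ are random convex functions on $R^k$, $S_n$ is bounded in probability, $J>0$, and

$$W_n(u)=-u'S_n+\tfrac12J\|u\|^2+o_P(1)\quad\text{for each fixed }u,\tag{11}$$

then any measurable minimizers satisfy $\hat u_n=S_n/J+o_P(1)$.

Let $\psi(y)=\alpha|y|^{\alpha-1}\operatorname{sgn}y$ and $S_n=\sum_t\psi(Y_t)z_t$. We have $E\psi(Y_1)=0$, and the formula $E|Y_1|^s=\Gamma((s+1)/\alpha)/\Gamma(1/\alpha)$ gives $E\psi(Y_1)^2=J$. By Lindeberg's theorem, $S_n$ converges in law to $N(0,JI)$. Further, $W_n(u)=-u'S_n+\sum_tR(Y_t,u'z_t)$, where

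$$R(y,a)=\int_0^a[\psi(y)-\psi(y-s)]\,ds.$$

Since ψ is nondecreasing, $0\le R(y,a)\le|a|\,|\psi(y)-\psi(y-a)|$. As ψ is continuous off the origin and grows at most polynomially, dominated convergence gives $ER(Y_1,a)^2=o(a^2)$ as $a\to0$.

The function $E\psi(Y_1-s)=\int\psi(y)p(y+s)\,dy$ has derivative $\int\psi p'=-\int\psi^2p=-J$ at $s=0$. This again follows by dominated convergence, because the difference quotients of $p$ have a common exponentially decreasing bound. Hence $ER(Y_1,a)=Ja^2/2+o(a^2)$.

Now $\sum_t(u'z_t)^2=\|u\|^2$ and $\max_t|u'z_t|\to0$. The mean of $\sum_tR(Y_t,u'z_t)$ therefore tends to $J\|u\|^2/2$, and its variance tends to zero. This proves (11), and so $\hat u_n$ converges in law to $\Phi=N(0,I/J)$.

Next, $e^x\le1+x+x^2e^{|x|}$ gives $Ee^{s\psi(Y_1)}\le e^{cs^2}$ for $|s|\le\sqrt k$, where $c=E[\psi(Y_1)^2e^{\sqrt k|\psi(Y_1)|}]<\infty$. Since $\|z_t\|\le1$,

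$$Ee^{\|S_n\|}\le\sum_{v\in\{-1,1\}^k}Ee^{v'S_n}\le2^ke^{ck}=:H.$$

Finally, let $A$ be a half-open cube centered at the origin, with half-diagonal $r<1$. Since $W_n(0)=0$ and $R\ge0$, we have $0\le-W_n(\hat u_n)\le r\|S_n\|$ whenever $\hat u_n\in A$. Hölder's inequality yields

$$P(\hat u_n\in A)\ \le\ E\big[e^{-W_n(\hat u_n)}1_{\{\hat u_n\in A\}}\big]\ \le\ H^rP(\hat u_n\in A)^{1-r}.\tag{12}$$

By (10), the lower and upper limits of $\kappa_n$ lie between $\Phi(A)/|A|$ and $(H/\Phi(A))^r\,\Phi(A)/|A|$. As $r\to0$, $\Phi(A)$ is of order $r^k$, so both bounds tend to the density of Φ at the origin, which is $(J/2\pi)^{k/2}$. □

## Appendix B: Arbitrary Ties

Let $\alpha=1$, and let $\hat\theta$ be any measurable minimizer over Ω, so that (2) may fail. We show that (6), its case of equality, and (7) still hold with the remainder in (1). We assume the hypothesis of Theorem 2, $|\Omega|=|\Omega^\circ|$, and $0<L_0=O(n)$, all of which the derivation of that remainder in [9] presupposes.

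Put $\theta^\sharp=\hat\theta$ where $\hat L=\ell$, and $\theta^\sharp=\theta^*$ elsewhere. Then $\theta^\sharp$ is a global minimizer and $D=\{\theta^\sharp\in\Omega^\circ\}$. Tile $R^k$ with cells $\theta_0+(\lambda M)^{-1}A$, where $A$ is the cube in (12). The substitution $y=X\theta_0+Y/\lambda$ turns the integral of $Z_\lambda^{-n}e^{-\lambda\ell}$ over the data with $\theta^\sharp$ in one cell into the middle term of (12), with the minimizer $\hat u_n=\lambda M(\theta^\sharp-\theta_0)$.

Both (12) and the limit law hold for every sequence of measurable minimizers of $W_n$. Hence $P(\hat u_n\in A)\to\Phi(A)$ uniformly in $\theta_0$ and λ. Uniformly for λ bounded away from zero, the number of cells inside $\Omega^\circ$ and the number meeting Ω are both asymptotic to $\lambda^k|\Omega|\det M/|A|$. Summing (12) over the cells, and letting $n\to\infty$ and then $r\to0$, proves (9) uniformly for such λ.

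The last step follows [9, Appendix B]. The value $\tilde\lambda=(n-k)/L_0$ is bounded away from zero. For fixed $\epsilon>0$ and $\delta=\pm\epsilon/\sqrt n$, (5) and (9) give

$$F(\tilde\lambda(1+\delta))-F(\tilde\lambda)=(n-k)[\delta-\ln(1+\delta)]+o(1)\to\epsilon^2/2>0.$$

The function $F$ is convex by Hölder's inequality, so it has a minimizer $\bar\lambda=\tilde\lambda(1+o(1/\sqrt n))$. The equation $F'(\bar\lambda)=0$ says that $E_{\hat p_{\bar\lambda}}\hat L=L_0$, which is all that the proof of (8), its case of equality, and its application to predictors used. By (9), replacing the factor $\bar\lambda^{-1}$ on the right of (8) by $\tilde\lambda^{-1}$ changes that side by $o((\ln n)/\sqrt n)$. □
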